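\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE\bf Two Spare Dimensions Guarantee Pure Equilibria in Linear-Cost Hotelling Competition with Gaussian or Uniform-Ball Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hotelling's pricing game with linear transport cost may have no pure equilibrium. This obstructs models in which spectrum decisions move service providers (SPs) in the preference space of the end users (EUs). We determine when the obstruction disappears for EUs that are uniform on the unit ball of $\R^d$ or standard Gaussian, $d\ge2$. Let the SPs have a common unit transport cost, charge at least their costs, and occupy distinct points of a nonzero linear subspace. A pure price equilibrium exists for every number of SPs, every such placement, and all qualities and costs, if and only if the subspace has codimension at least two. In codimension one, $d+1$ SPs suffice for non-existence. Existence follows from a new inequality: in codimension two, the inverse square root of an SP's subscription is convex in its fee. In that setting we also obtain a pure Subgame Perfect Nash Equilibrium (SPNE) for sequential spectrum acquisition and leasing among any number of operators, with compact choices and continuous data. At the given spectrum decisions, pricing destroys no more welfare than the SPs earn from subscriptions.
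\end{abstract}

\begin{IEEEkeywords}
Hotelling model, linear transport cost, spectrum leasing, pure equilibrium, Brunn--Minkowski theory
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Overview}

\IEEEPARstart{A}{mobile} network operator (MNO) that leases spectrum to a mobile virtual network operator (MVNO) changes the market in which both later set their fees. To value the lease, it must predict those fees, both after the lease it signs and after every lease it might sign instead. A theory of cooperation among SPs therefore needs a price equilibrium in all the markets that spectrum decisions can produce.

Chen, Lotfi and Sarkar \cite{CLS} study this interaction with Hotelling's model \cite{Hotelling}, in which an EU's disutility is proportional to its distance from the SP it joins. They place two SPs on a segment, and three on a circle whose arcs depend on spectrum. They observe that a circle is inadequate for more SPs, since each then competes with only two others. They leave open whether a higher-dimensional placement removes this restriction.

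Any answer must confront a classical difficulty. With linear cost on a segment, an SP that undercuts a rival far enough wins all the EUs behind that rival at once. For this reason even two SPs may have no pure price equilibrium \cite{AGT}. The usual remedies are to make the cost quadratic, to add noise to the EUs' choices, or to randomize the fees.

We keep the linear cost and pure strategies. What restores equilibrium is the presence of \emph{spare dimensions}: attributes in which the EUs' ideal plans differ but the plans on offer do not. Under quadratic cost such attributes cancel from every comparison between SPs. Under linear cost they do not, because an EU far from all the plans cares less about the differences between them. For Gaussian and uniform-ball EUs, two spare dimensions are always enough and one is not, however many dimensions the SPs use.

\subsection{Contribution}

Throughout, the SPs have distinct locations and a common unit transport cost, and fees are at least costs.

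First, we let any number of SPs lie in a subspace of codimension two (Section~\ref{sec:base}). The EU density belongs to a class that contains the standard Gaussian and the uniform density on a centered ball. We prove that each subscription, raised to the power $-1/2$, is convex in the SP's own fee, and that this exponent cannot be improved over the class. A pure price equilibrium follows for all placements, qualities and costs, with or without an outside option. So does a pure SPNE of the game in which MNOs and MVNOs first take their spectrum decisions one after another. The spectrum choices must be compact and the data continuous, but the leasing fees need not be convex.

Second, we derive two consequences in the same setting (Section~\ref{sec:cons}). For any number of SPs and suitable locations and qualities, the five-dimensional ball supports an equilibrium in which every two SPs share a market boundary. Thus one fixed space removes the restriction noted in \cite{CLS}. Also, in every price equilibrium the welfare loss is at most the SPs' subscription profit.

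Finally, we prove a converse (Section~\ref{sec:conv}). For every $d\ge2$ and every rotation-invariant density, some market with at most $d+1$ SPs in a hyperplane through the origin has no pure price equilibrium.

\subsection{Positioning vis-a-vis the State-of-the-Art}

The spectrum leasing games in \cite{DHS} and \cite{CLS} have two or three SPs and are solved explicitly. The three-SP analysis in \cite{CLS} varies the decisions of the two MNOs together. We allow every unilateral deviation and impose no symmetry among the SPs, but we obtain no closed forms.

For linear cost on a segment, mixed price equilibria exist \cite{DM} and were studied in \cite{OP}. Enough idiosyncratic noise restores pure equilibrium \cite{dP}. Competition among all pairs of SPs is also possible in the spokes model \cite{CR}, which fixes the sellers at the ends of a star.

Two works are closest to ours. Economides \cite{Eco} found that a second dimension helps: with linear Euclidean cost on a disk, two symmetrically placed sellers have a pure price equilibrium. That result concerns a symmetric duopoly, and our converse shows that existence on the disk fails for some asymmetric duopolies. Caplin and Nalebuff \cite{CN} proved existence for any number of sellers when utility is linear in a consumer type with a suitably concave density. This covers quadratic cost, for which markets are convex. Euclidean distance is not linear in the EU's position, and its markets are bounded by hyperboloids and need not be convex. We know of no earlier existence theorem for linear Euclidean cost that allows arbitrarily many sellers with arbitrary costs and arbitrary positions in a subspace.

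We take from \cite{CN} the strategy of deducing existence from a concavity property of demand. Our proof of that property adapts the harmonic interpolation of Busemann \cite{Bus} and Ball \cite{Ball} for sections of convex sets. The backward induction argument is that of Harris \cite{Harris}. The use of concavity of demand to bound surplus follows \cite{AR}, and the placement on the moment curve is due to \cite{DV}.

\section{Base Case}\label{sec:base}

We describe the market (Section~\ref{sec:model}) and the order of moves (Section~\ref{sec:game}). We then state the existence theorem (Section~\ref{sec:outcome}) and prove it (Section~\ref{sec:analysis} and Appendix~\ref{app:main}).

\subsection{Model}\label{sec:model}

There are $N\ge2$ SPs at distinct points $z_1,\dots,z_N$ of $\R^d$, $d\ge2$. SP$_i$ has quality $v_i$ and transaction cost $c_i$, and charges an access fee $p_i\ge c_i$. If it attracts a fraction $n_i$ of the EUs, its payoff is
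\[
\pi_i=(p_i-c_i)n_i+T_i .
\]
The first term is its \emph{subscription profit}. The second is its net income from spectrum transactions, and does not depend on the access fees.

\noindent\textbf{EUs:} The EUs are distributed according to a probability measure $\mu$ with density $f$. The EU at $x$ receives from SP$_i$ the utility
\[
u_i(x)=v_i-p_i-t\,|x-z_i|,
\]
where $t>0$ and $|\cdot|$ is the Euclidean norm. Either every EU must join an SP (a \emph{covered} market), or every EU has an outside option of utility $0$.

\begin{definition}\label{def:reg}
Let $d\ge3$, let $E\subset\R^d$ be a linear subspace of dimension $d-2$, and let $x_E$ be the orthogonal projection of $x$ on $E$. The density $f$ is \emph{$E$-regular} if
\[
f(x)=\exp\big(-\Phi(x_E,|x|^2)\big),
\]
where $\Phi:E\times\R\to(-\infty,\infty]$ is convex, lower semicontinuous, and nondecreasing in its second argument.
\end{definition}

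The uniform density on a centered ball is $E$-regular for every $E$: take $\Phi(y,q)$ constant for $q$ up to the squared radius and infinite beyond. So is the standard Gaussian, with $\Phi(y,q)=q/2+\mathrm{const}$.

No symmetry within $E$ is required. For example, $x_E$ may have any density $e^{-W}$ such that $W(y)-|y|^2/(2\sigma^2)$ is finite and convex, if the two spare coordinates are independent centered Gaussians of variance $\sigma^2$, independent of $x_E$.

\subsection{The sequential game framework}\label{sec:game}

The stages follow \cite{CLS}, and all past moves are observed.
\begin{itemize}
\item \textbf{Stage 1:} The MNOs acquire spectrum, one after another in a fixed order.
\item \textbf{Stage 2:} The MVNOs lease spectrum from the MNOs, one after another in a fixed order.
\item \textbf{Stage 3:} All SPs choose their fees simultaneously.
\item \textbf{Stage 4:} Every EU takes a best option.
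\end{itemize}

Each spectrum move is chosen from a nonempty compact subset of a Euclidean space, which depends continuously on the earlier moves. For example, an MVNO may lease from each MNO any amount not yet leased. Write $I$ for the list of all spectrum moves. The quantities $z_i,v_i,c_i,T_i$ and $t>0$ are arbitrary continuous functions of $I$, with the locations distinct for every $I$. The density $f$ is fixed.

A \emph{price equilibrium} is a pure Nash equilibrium of Stage~3 for a given $I$.

\subsection{The SPNE outcome}\label{sec:outcome}

\begin{theorem}\label{thm:exist}
Let $f$ be $E$-regular, and let all SPs lie in $E$ for every $I$. With or without the outside option:

\noindent\textbf{(1)} A price equilibrium exists for every $I$.

\noindent\textbf{(2)} The sequential game has an SPNE in pure strategies.
\end{theorem}

The SPs may be arbitrarily close, arbitrarily unequal and arbitrarily many. Some may have no subscribers in equilibrium. In the simplest case they lie on a diameter of a three-dimensional ball. They are then on Hotelling's segment, with Hotelling's cost, and only the EUs have been moved off the segment.

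\begin{remark}\label{rem:N}
Any $d-2$ points lie in a subspace of codimension two. For Gaussian or uniform-ball EUs, a price equilibrium therefore exists for every placement in $\R^d$ of $N\le d-2$ SPs.
\end{remark}

\subsection{SPNE Analysis}\label{sec:analysis}

Replace $p_i$ by $(p_i-v_i)/t$ and $c_i$ by $(c_i-v_i)/t$. This divides subscription profits by $t$. An EU now joins an SP with the lowest \emph{total price} $p_i+|x-z_i|$, provided that this price is at most $b$. Here $b=0$ with the outside option, and $b=\infty$ in a covered market.

Adding a common constant to $b$ and to all fees and costs changes nothing, so we allow any $b\in(-\infty,\infty]$. Every list of normalized costs arises from some qualities. All proofs use these normalized variables.

\noindent\textbf{Stage 4:} Since $d\ge2$ and $z_i\ne z_j$, each level set of $|x-z_i|-|x-z_j|$ has measure zero. So does each sphere. Ties may thus be ignored, and $n_i$ is continuous in the fees and locations by dominated convergence. The next result is the core of the paper. We set $0^{-1/2}=\infty$.

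\begin{theorem}\label{thm:concave}
Let $f$ be $E$-regular, and let all SPs lie in $E$. For each $i$ and any fees $p_{-i}$ of the other SPs, the function
\[
G_i(s)=n_i(s,p_{-i})^{-1/2}
\]
is convex on $\R$.
\end{theorem}

We prove it in Appendix~\ref{app:main}.

\begin{remark}\label{rem:sharp}
The exponent cannot be improved. In a covered market in $\R^3$, place SPs at $0$ and $\pm e_1$. Let the middle one charge $\delta\in(0,1)$ more than the other two. With $r=|x|$, its market is
\[
|x_1|\le\min\{r,\ (1-\delta^2)/2-\delta r\}.
\]
Integrating the volume element $2\pi r\,dr\,dx_1$ gives the volume
\[
\frac{\pi(1-\delta)^3(1+\delta)(1+2\delta)}{12\,\delta^2}.
\]
For $0<\beta<1/2$, the power $-\beta$ of this volume is of order $\delta^{2\beta}$ near $0$, and so is not convex. Three values of $\delta$ witness this. For EUs uniform on a ball that contains the three markets, $n_i^{-\beta}$ is not convex. In particular, subscriptions need not be log-concave.
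\end{remark}

\noindent\textbf{Stage 3:} Choose $M>0$ at least as large as all $|c_i|$ and all $|z_i-z_j|$. The triangle inequality gives two properties.
\begin{itemize}
\item[(a)] If $p_i>\min_jp_j+M$, then $n_i(p)=0$.
\item[(b)] If SP$_i$ alone moves to a fee below $\min_jp_j-M$, its subscription is at least $\sum_jn_j(p)$.
\end{itemize}

\begin{lemma}\label{lem:bound}
Consider any pricing game with $N\ge2$, $|c_i|\le M$, and properties (a) and (b). If $\sum_jn_j(p)>0$ and no SP gains by lowering its fee, then $\min_jp_j\le6M$.
\end{lemma}

\begin{proof}
Let $P=\min_jp_j$ and $\bar n=\sum_jn_j(p)$, and suppose $P>6M$. Some SP has subscription at most $\bar n/2$. By (a), its subscription profit is at most $(P+2M)\bar n/2$. By (b), fees just below $P-M$ guarantee it amounts arbitrarily close to $(P-2M)\bar n$, which is larger.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist} (1)]
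If $b$ is finite, enlarge $M$ so that $M\ge|b|$. For $\gamma>0$ and $s\ge c_i$,
\[
(s-c_i)\,n_i(s,p_{-i})\ge\gamma
\iff \sqrt\gamma\,G_i(s)\le\sqrt{s-c_i}.
\]
By Theorem~\ref{thm:concave}, these $s$ form an interval. So each payoff is quasi-concave in the SP's own fee.

A finite-player game with nonempty compact intervals as strategy sets, and continuous payoffs that are quasi-concave in the own strategy, has a pure equilibrium \cite{Debreu}. Let $p$ be one for the strategy sets $[c_i,9M]$. It remains to show that a fee above $9M$ attracts nobody.

This is clear if $b$ is finite. If $b=\infty$, Lemma~\ref{lem:bound} shows that some SP charges at most $6M$. If all the others charged more than $8M$, that SP could charge $7M$ and serve every EU, which would be profitable. Hence at least two SPs charge at most $8M$, and (a) applies to every deviation above $9M$.
\end{proof}

\noindent\textbf{Stages 2 and 1:} We do not know that price equilibria are unique, so we carry sets of outcomes backward.

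\begin{proof}[Proof of Theorem~\ref{thm:exist} (2)]
The lists $I$ form a compact set, so one $M$ serves for all of them. Let $\Gamma(I)$ be the set of pairs $(I,p)$ such that $p$ is a price equilibrium with all normalized fees at most $9M$. It is nonempty by the preceding proof. By continuity of the payoffs, $\Gamma$ has a compact graph.

Suppose that, for all histories of length $k+1$, we have defined nonempty sets $\Gamma$ of pure SPNE outcomes of the corresponding subgames, with compact graph. Let $h$ have length $k$, and let SP$_i$ move next with feasible set $A(h)$. Put
\[
\omega(h)=\sup_{a\in A(h)}\ \min_{o\in\Gamma(h,a)}\pi_i(o).
\]
The inner minimum is lower semicontinuous in $(h,a)$ because the graph is compact. Since $A$ is continuous, $\omega$ is lower semicontinuous too. Define
\[
\Gamma(h)=\Big\{o\in\textstyle\bigcup_{a\in A(h)}\Gamma(h,a):\ \pi_i(o)\ge\omega(h)\Big\}.
\]
This set contains a maximizer of $\pi_i$ over the compact union. Its graph is compact because $\omega$ is lower semicontinuous.

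Each $o\in\Gamma(h)$ is an SPNE outcome. After the move prescribed by $o$, play an SPNE leading to $o$. After any other move $a$, play one leading to the worst outcome for SP$_i$ in $\Gamma(h,a)$. A deviation then earns at most $\omega(h)$. Induction down to the empty history completes the proof.
\end{proof}

\section{Competition among All SPs, and Its Efficiency}\label{sec:cons}

We prove the two results of this section in Appendix~\ref{app:cons}. Say that two SPs \emph{compete directly} if their markets share a $(d-1)$-dimensional boundary inside the support of $f$.

\begin{theorem}\label{thm:all}
Let the EUs be uniform on the unit ball of $\R^5$, in a covered market. For every $N\ge2$, every $t>0$ and all transaction costs, there are locations in a three-dimensional subspace $E$, qualities, and a price equilibrium in which every two SPs compete directly.
\end{theorem}

By Theorem~\ref{thm:exist}, a price equilibrium continues to exist however spectrum decisions change the qualities or move these SPs to distinct points of $E$.

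Next fix $I$. Let $U$ be the total utility of the EUs, and let $\Pi$ be the total subscription profit. Welfare, excluding spectrum payments, is $U+\Pi$. Let $W^*$ be its maximum over all assignments of EUs to their available options.

\begin{theorem}\label{thm:welfare}
Let $f$ be $E$-regular, and let all SPs lie in $E$. In every price equilibrium,
\[
W^*-(U+\Pi)\le\Pi .
\]
With the outside option, $U+\Pi\ge W^*/2$.
\end{theorem}

Thus a regulator who observes only subscription profits can bound the loss caused by pricing, for any number of SPs.

\section{Fewer than Two Spare Dimensions}\label{sec:conv}

Subscriptions are continuous as soon as $d\ge2$. The following theorem, proved in Appendix~\ref{app:conv}, shows that continuity is not enough.

\begin{theorem}\label{thm:no}
Let $d\ge2$, and let $f$ be invariant under rotations about the origin. Fix a hyperplane through the origin. In a covered market, and also with the outside option, there are at most $d+1$ SPs at distinct points of that hyperplane, with suitable qualities and costs, that have no price equilibrium. The locations can be taken arbitrarily close to the origin.
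\end{theorem}

Theorems~\ref{thm:exist} and \ref{thm:no} together give an exact criterion.

\begin{corollary}
Let $d\ge2$, let the EUs be standard Gaussian or uniform on the unit ball, and let $L\ne\{0\}$ be a linear subspace of $\R^d$. A price equilibrium exists for every $N\ge2$, all distinct locations in $L$, and all qualities and costs, if and only if $\dim L\le d-2$.
\end{corollary}

\section{Conclusions and Future Research Directions}

For Gaussian and uniform-ball EUs, the guarantee of a pure price equilibrium under linear transport cost depends only on the number of spare dimensions. With two of them, sequential spectrum games among any number of MNOs and MVNOs can be studied in pure strategies. We have not settled the following questions.
\begin{enumerate}
\item For these two densities and $d\ge3$, the least number of freely placed SPs that can destroy equilibrium is $d-1$, $d$ or $d+1$ (Remark~\ref{rem:N} and Theorem~\ref{thm:no}). Which is it?
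\item Does existence extend to unit transport costs that differ across SPs, or to geodesic distance on a sphere?
\item When is the price equilibrium unique, and how much spectrum is leased in an SPNE?
\end{enumerate}

\appendices

\section{Proof of Theorem~\ref{thm:concave}}\label{app:main}

We use the Pr\'ekopa--Leindler inequality \cite{Gardner}. Let $0<\lambda<1$, and let $g,g_-,g_+$ be nonnegative integrable functions on a Euclidean space. If
\[
g\big((1-\lambda)y_-+\lambda y_+\big)\ge g_-(y_-)^{1-\lambda}g_+(y_+)^\lambda
\]
for all $y_-,y_+$, then $\int g\ge(\int g_-)^{1-\lambda}(\int g_+)^\lambda$.

Translate the space so that $z_i=0$. In terms of the original $z_i$, this replaces $\Phi(y,q)$ by
\[
\Phi\big(y+z_i,\ q+2z_i\cdot y+|z_i|^2\big),
\]
so the density remains $E$-regular.

\noindent\textbf{Step 1: A local inequality suffices.}
The subscription is continuous and nonincreasing in the own fee. Hence $G_i$ is finite and continuous on an open half-line or on $\R$, and infinite elsewhere. It suffices to show, at each $s$ where it is finite, that
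\begin{equation}\label{eq:mid}
2G_i(s)\le G_i(s-\epsilon)+G_i(s+\epsilon)
\end{equation}
for all sufficiently small $\epsilon>0$. Indeed, if $G_i$ rose above one of its chords, \eqref{eq:mid} would fail at the leftmost maximizer of $G_i$ minus that chord.

Subtract $s$ from all fees and from $b$, so that $s=0$. Let $J=\{j\ne i:p_j<|z_j|\}$. A rival outside $J$ has total price $p_j+|x-z_j|\ge|x|$, so it takes no EUs from SP$_i$ at fee $0$.

Let $D(p)$ be the subscription of SP$_i$ at fee $p$ when only the rivals in $J$ are present. Then $D^{-1/2}\le G_i$, with equality at $0$. Take $\epsilon$ so small that $D(\epsilon)>0$ and $p_j+\epsilon\le|z_j|$ for all $j\in J$. With $D_\pm=D(\pm\epsilon)$, it suffices to prove
\begin{equation}\label{eq:goal}
D(0)\ge\Big(\tfrac12D_-^{-1/2}+\tfrac12D_+^{-1/2}\Big)^{-2}.
\end{equation}

\noindent\textbf{Step 2: Slicing by distance.}
Let $|p|\le\epsilon$, and put $y=x_E$, $r=|x|$ and $w=r+p$. For $j\in J$,
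\[
w-p_j\ge r-|z_j|\ge-|x-z_j|.
\]
So the condition $w-p_j\le|x-z_j|$ is equivalent to its square. Since $z_j\in E$, the squared condition reads
\begin{equation}\label{eq:face}
2z_j\cdot y-2p_jw+(w^2-r^2)\le|z_j|^2-p_j^2 .
\end{equation}
Let $A_p(r)$ be the set of $y\in E$ such that $|y|\le r$, $w\le b$, and \eqref{eq:face} holds for all $j\in J$.

The distance $h$ from $x$ to $E$ satisfies $h^2=r^2-|y|^2$. Because $E$ has codimension two, the volume element is $2\pi h\,dh\,dy=2\pi r\,dr\,dy$. Therefore
\begin{gather*}
D(p)=\int_0^\infty rV_p(r)\,dr,\\
V_p(r)=2\pi\int_{A_p(r)}e^{-\Phi(y,r^2)}\,dy .
\end{gather*}

\noindent\textbf{Step 3: Interpolating two slices.}
For $r_-,r_+>0$, define $w_\pm=r_\pm\pm\epsilon$ and $S=r_-+r_+$, and let
\begin{gather*}
\lambda=\max\Big\{\frac12,\ \frac{r_--\epsilon/2}{S}\Big\}\in\big[\tfrac12,1\big),\\
R=R(r_-,r_+)=(1-\lambda)w_-+\lambda w_+ .
\end{gather*}

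\begin{lemma}\label{lem:slice}
$V_0(R)\ge V_{-\epsilon}(r_-)^{1-\lambda}\,V_\epsilon(r_+)^\lambda$.
\end{lemma}

\begin{proof}
We may assume that both slices are nonempty. Take $y_\pm\in A_{\pm\epsilon}(r_\pm)$, and put $y=(1-\lambda)y_-+\lambda y_+$. Since $w_\pm\le b$, we have $R\le b$. Since $\lambda\ge1/2$,
\[
R=(1-\lambda)r_-+\lambda r_++(2\lambda-1)\epsilon\ge|y|.
\]
The definition of $\lambda$ also gives
\begin{align*}
K&:=(1-\lambda)(w_-^2-r_-^2)+\lambda(w_+^2-r_+^2)\\
&\phantom{:}=2\epsilon\,(\lambda S-r_-+\epsilon/2)\ge0 .
\end{align*}
Average \eqref{eq:face} for the two points and drop $K$. This yields
\[
2z_j\cdot y-2p_jR\le|z_j|^2-p_j^2,
\]
which is \eqref{eq:face} at fee $0$, where $w=r=R$. Hence $y\in A_0(R)$.

Next,
\begin{equation}\label{eq:sq}
R^2\le(1-\lambda)r_-^2+\lambda r_+^2 .
\end{equation}
If $\lambda=1/2$, this holds because $R=(r_-+r_+)/2$. Otherwise $K=0$, so the right side equals $(1-\lambda)w_-^2+\lambda w_+^2\ge R^2$.

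By \eqref{eq:sq} and the monotonicity and convexity of $\Phi$,
\[
\Phi(y,R^2)\le(1-\lambda)\Phi(y_-,r_-^2)+\lambda\Phi(y_+,r_+^2).
\]
The Pr\'ekopa--Leindler inequality on $E$ proves the lemma.
\end{proof}

\noindent\textbf{Step 4: Derivatives of $R$.}
The function $R$ is continuous. Where $r_--r_+\le\epsilon$, we have $\lambda=1/2$ and $R=S/2$.

Where $r_--r_+\ge\epsilon$, put $e=\epsilon/2$. Then
\begin{align*}
r_-&=\lambda S+e,& r_+&=(1-\lambda)S-e,\\
w_-&=\lambda S-e,& w_+&=(1-\lambda)S+e .
\end{align*}
Consequently each of the three differences
\[
R-2\lambda(1-\lambda)S,\quad
\lambda w_+-(1-\lambda)r_-,\quad
(1-\lambda)w_--\lambda r_+
\]
equals $(2\lambda-1)e\ge0$.

Write $\partial_\pm$ for derivatives in $r_\pm$ of the formulas valid in this region. From $\partial_-\lambda=(1-\lambda)/S$ and $\partial_+\lambda=-\lambda/S$ we get
\[
\partial_-R=2(1-\lambda)w_+/S,\qquad \partial_+R=2\lambda w_-/S .
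\]
Both are positive, since $w_-\ge r_+>0$. The three differences now give
\begin{equation}\label{eq:jac}
\begin{aligned}
R\,\partial_-R&\ge4\lambda(1-\lambda)^2w_+\ge4(1-\lambda)^3r_-,\\
R\,\partial_+R&\ge4\lambda^2(1-\lambda)w_-\ge4\lambda^3r_+ .
\end{aligned}
\end{equation}
In both regions $R$ is strictly increasing in each argument.

\noindent\textbf{Step 5: Matching quantiles.}
For $u\in(0,1)$, let $r_\pm(u)$ be the least radius such that
\[
\int_0^{r_\pm(u)}rV_{\pm\epsilon}(r)\,dr=uD_\pm .
\]
These functions are strictly increasing, and they carry the uniform law to absolutely continuous laws. Differentiation therefore gives, for almost every $u$,
\begin{equation}\label{eq:quant}
r_\pm\,r_\pm'\,V_{\pm\epsilon}(r_\pm)=D_\pm .
\end{equation}

Let $\rho(u)=R(r_-(u),r_+(u))$, which is also strictly increasing. Wherever $r_-$, $r_+$ and $\rho$ are differentiable, $\rho'$ is given by the chain rule for one of the two formulas of Step~4. This is true on their common boundary too, since one formula applies along a sequence tending to $u$. At such points,
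\begin{equation}\label{eq:rho}
\rho\rho'\ge\big(4(1-\lambda)^2r_-r_-'\big)^{1-\lambda}\big(4\lambda^2r_+r_+'\big)^\lambda .
\end{equation}
For the first formula, \eqref{eq:rho} follows from $\rho\ge\sqrt{r_-r_+}$ and $\rho'\ge\sqrt{r_-'r_+'}$. For the second, it follows from \eqref{eq:jac} and the weighted arithmetic--geometric mean inequality.

Combine Lemma~\ref{lem:slice}, \eqref{eq:quant} and \eqref{eq:rho}, and use the weighted mean inequality once more:
\begin{align*}
\rho\rho'V_0(\rho)
&\ge\bigg[\Big(\frac{D_-^{-1/2}}{2(1-\lambda)}\Big)^{1-\lambda}
\Big(\frac{D_+^{-1/2}}{2\lambda}\Big)^{\lambda}\bigg]^{-2}\\
&\ge\Big(\tfrac12D_-^{-1/2}+\tfrac12D_+^{-1/2}\Big)^{-2}.
\end{align*}
The last bound does not depend on $u$, although $\lambda$ does.

Since $\rho$ is increasing, the integral of $\rho'$ over the preimage of an interval is at most the length of that interval. Hence
\[
D(0)\ge\int_0^1\rho(u)\,V_0(\rho(u))\,\rho'(u)\,du,
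\]
and \eqref{eq:goal} follows. \qed

\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Identify $E$ with $\R^3$, and let $\zeta(s)=(s,s^2,s^3)$. For distinct $i,j\in\{1,\dots,N\}$, consider the polynomial
\[
(s-i)^2(s-j)^2\big(s^2+2(i+j)s+1+3(i+j)^2-2ij\big).
\]
Its coefficients of $s^6,s^5,s^4$ are $1,0,1$. It therefore equals $|y_{ij}-\zeta(s)|^2$ plus a constant, for a suitable $y_{ij}\in E$. For $s>0$ it is nonnegative and vanishes only at $i$ and $j$. So $y_{ij}$ is equidistant from $\zeta(i)$ and $\zeta(j)$, and strictly farther from every other $\zeta(k)$.

Put $z_i=\eta\zeta(i)$, with $\eta>0$ so small that all $z_i$ and $\eta y_{ij}$ lie in the open unit ball. When all normalized fees are $0$, SP$_i$ and SP$_j$ share a piece of hyperplane near $\eta y_{ij}$, and $0<n_i<1$.

It remains to make these fees an equilibrium. We have $G_i(0)>1$, while $G_i=1$ at very low fees. So the convex function $G_i$ has a subgradient $g_i>0$ at $0$. Let $m_i=G_i(0)/(2g_i)$, and choose the quality so that the normalized cost is $-m_i$. For $s\ge-m_i$,
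\[
\frac{G_i(s)}{G_i(0)}\ge\frac{s+2m_i}{2m_i}\ge\sqrt{\frac{s+m_i}{m_i}} .
\]
Thus $(s+m_i)G_i(s)^{-2}\le m_iG_i(0)^{-2}$, and $0$ is a best response.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
An $E$-regular density is log-concave, so it has a finite first moment and all welfare terms are finite. In normalized variables, let
\[
w(x)=\min\big\{b,\ \min_j(p_j+|x-z_j|)\big\},
\]
and define $w^*$ in the same way with $c_j$ in place of $p_j$. Then $W^*-U=t\int(w-w^*)\,d\mu$, and
\[
w(x)-w^*(x)\le\sum_i\big(w(x)-|x-z_i|-c_i\big)_+ .
\]
For $s<p_i$, the set $\{w(x)-|x-z_i|>s\}$ is, up to ties, the market of SP$_i$ at fee $s$. For $s\ge p_i$ it is empty. The $i$th term therefore integrates to
\[
\int_{c_i}^{p_i}n_i(s,p_{-i})\,ds .
\]

If SP$_i$ has zero subscription profit, then $n_i(s,p_{-i})=0$ for all $s>c_i$, and this integral is $0$. Otherwise put $m=p_i-c_i>0$. Optimality of $p_i$ gives
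\[
G_i(s)/G_i(p_i)\ge\sqrt{(s-c_i)/m}\qquad(s\ge c_i),
\]
with equality at $p_i$. Since $G_i$ is convex, the tangent to the right side at $p_i$ supports the left side. That is, $G_i(s)/G_i(p_i)\ge(s-c_i+m)/(2m)$. The integral is therefore at most
\[
n_i(p)\int_0^m\frac{4m^2}{(y+m)^2}\,dy=2m\,n_i(p).
\]
Summing over $i$ gives $W^*-U\le2\Pi$. With the outside option $U\ge0$, so $W^*\le2(U+\Pi)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:no}}\label{app:conv}

We start with a duopoly that has no equilibrium when the EUs lie on a circle. We then add SPs at successively larger scales, which leave the duopoly only the EUs near that circle.

Take the hyperplane to be $H=\{x_d=0\}$. In this appendix an SP may also choose the fee $\infty$, which gives no subscribers and no profit. Adding this choice destroys no equilibrium, so it suffices to prove non-existence with it.

Let $\nu$ be a probability measure on the unit sphere $S^{d-1}$. In a \emph{directional game on $\nu$}, the SPs have distinct locations $z_i\in H$ and costs $c_i$. The EU of type $\theta$, drawn from $\nu$, joins the SP with the least finite value of $p_i-z_i\cdot\theta$. Ties have measure zero in every such game below. Properties (a) and (b) hold when $M$ bounds all $|z_i-z_j|$. We always choose $M$ to bound all $|z_i|$ and $|c_i|$ as well.

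\begin{lemma}\label{lem:limit}
Consider a sequence of pricing games with the same $N\ge2$ SPs and costs $|c_i|\le M$, whose subscriptions $n^k$ satisfy (a) and (b). Suppose that there is $\kappa>0$ such that $n^k(p^k)\to\kappa\,n(p)$ whenever $p^k\to p$ and $p$ has a finite coordinate. If every game in the sequence has an equilibrium with positive total subscription, then the game with subscriptions $n$ has an equilibrium.
\end{lemma}

\begin{proof}
Let $p^k$ be such equilibria. Along a subsequence they converge to some $p\in\prod_i[c_i,\infty]$. By Lemma~\ref{lem:bound}, $\min_ip_i^k\le6M$, so $p$ has a finite coordinate.

Each subscription profit converges to $\kappa$ times its value at $p$. This is immediate if $p_i$ is finite. If $p_i=\infty$, the profit is eventually zero by (a). The profit from each fixed deviation converges in the same way, so the equilibrium inequalities pass to the limit.
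\end{proof}

\noindent\textbf{Step 1: A duopoly on a circle.}
Let $\nu_*$ be uniform on the unit circle in the span of $e_1$ and $e_d$. Take
\[
z_1=0,\quad z_2=e_1,\quad c_1=0,\quad c_2=1 .
\]
SP$_1$ serves the EUs with $\theta_1<p_2-p_1$. Suppose that there is an equilibrium.

SP$_1$ has positive profit at fee $1/2$, so its equilibrium profit is positive and $0<p_1<\infty$. Then SP$_2$ has positive profit at fee $1+p_1/2$. Hence the share $q$ of SP$_1$ lies in $(0,1)$, and $p_2-p_1=-\cos\pi q$. The first-order conditions are
\[
p_1=\pi q\sin\pi q,\qquad p_2-1=\pi(1-q)\sin\pi q .
\]
Subtracting them gives
\begin{equation}\label{eq:cot}
\cot(\pi q/2)=\pi(2q-1).
\end{equation}

SP$_1$ could serve everyone at fee $p_2-1$. For this not to be profitable we need $q^2\ge1-q$, that is, $q\ge(\sqrt5-1)/2>3/5$. The left side of \eqref{eq:cot} is then below $\cot(3\pi/10)<0.73$. The right side is at least $\pi(\sqrt5-2)>0.74$. So there is no equilibrium.

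If $d=2$, go to Step~4.

\noindent\textbf{Step 2: Thickening the circle.}
Let $d\ge3$, and let $F$ be the span of $e_2,\dots,e_{d-1}$. Let $a_1,\dots,a_{d-1}$ be unit vectors forming a regular simplex in $F$ centered at $0$. In particular $a_j\cdot a_l<0$ for $j\ne l$.

For $h\in(0,1)$ and $0\le l\le d-1$, let $\nu_l$ be uniform on
\[
\{\theta\in S^{d-1}:\ a_j\cdot\theta<h\ \text{for all } j\le l\}.
\]
Thus $\nu_0$ is uniform on the whole sphere.

Under $\nu_{d-1}$ the projection $\theta_F$ has norm $O(h)$, and the measure is invariant under rotations of the $(e_1,e_d)$-plane. So $\nu_{d-1}\to\nu_*$ weakly as $h\to0$. The distribution function of $\theta_1$ converges uniformly, because its limit is continuous. By Lemma~\ref{lem:limit} and Step~1, we can fix $h$ so that the duopoly has no equilibrium on $\nu_{d-1}$.

\noindent\textbf{Step 3: Replacing a constraint by an SP.}
Let $1\le l\le d-1$, and suppose that a directional game $(z_i,c_i)_{i=1}^N$ has no equilibrium on $\nu_l$. We construct one with $N+1$ SPs that has none on $\nu_{l-1}$.

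Let $Q(s)=\nu_{l-1}(a_l\cdot\theta>s)$, a continuous function. The uniform measure on $S^{d-1}$ projects to the uniform measure on the unit ball of $F$, since $F$ has codimension two. So under $\nu_{l-1}$, $\theta_F$ is uniform on a convex set, and $Q$ is log-concave by the Pr\'ekopa--Leindler inequality.

The interior of that convex set contains $sa_l$ for all $0\le s<1$. Hence $0<Q(h)<1=Q(-1)$. It follows that there is $g>0$ with $Q(s)\le Q(h)e^{-g(s-h)}$ for all $s$. Put $c_0=h-1/g$. Then
\begin{equation}\label{eq:unique}
(s-c_0)Q(s)<(h-c_0)Q(h)\qquad(s\ge c_0,\ s\ne h).
\end{equation}

For small $\epsilon>0$, give the old SPs locations $\epsilon z_i$ and costs $\epsilon c_i$. Add SP$_0$ at $a_l\in H$, with cost $c_0$. Suppose that this game has an equilibrium on $\nu_{l-1}$ along a sequence $\epsilon\to0$. Write $s_\epsilon$ for the fee of SP$_0$, and $\epsilon p_i$ for the other fees.

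Each old SP offers $\epsilon(p_i-z_i\cdot\theta)\ge-2\epsilon M$. By charging $h$, SP$_0$ therefore secures
\begin{equation}\label{eq:low}
(h-c_0)\,Q(h+2\epsilon M),
\end{equation}
which is positive for small $\epsilon$. In particular $s_\epsilon$ is finite. We claim that the equilibrium profit of SP$_0$ is at most
\begin{equation}\label{eq:up}
(s_\epsilon-c_0)\,Q(s_\epsilon-7\epsilon M).
\end{equation}

\textbf{(A)} Suppose that the old SPs have positive total subscription. With $s_\epsilon$ held fixed, their game in the rescaled fees $p_i$ satisfies (a) and (b). By Lemma~\ref{lem:bound}, some $p_i\le6M$. That SP offers at most $7\epsilon M$ to every EU, which gives the bound \eqref{eq:up}.

\textbf{(B)} Otherwise SP$_0$ serves almost everyone. At fee $\epsilon(c_1+M)$, SP$_1$ would have a positive margin and would offer at most $3\epsilon M$. In equilibrium this must attract no positive mass of EUs. So $Q(s_\epsilon-3\epsilon M)=1$, which again gives the bound \eqref{eq:up}.

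Since \eqref{eq:up} is positive, $c_0\le s_\epsilon\le1+7\epsilon M$. Comparing \eqref{eq:low} with \eqref{eq:up} at any limit point and using \eqref{eq:unique}, we get $s_\epsilon\to h$. Because $Q(h)<1$, case (B) is impossible for small $\epsilon$.

Now consider the rescaled game of the old SPs with $s_\epsilon$ held fixed. In the limit, SP$_0$ leaves them exactly the EUs with $a_l\cdot\theta<h$. By dominated convergence, their subscriptions converge, in the sense of Lemma~\ref{lem:limit}, to $1-Q(h)$ times those of the original game on $\nu_l$. That game then has an equilibrium, a contradiction.

So the enlarged game has no equilibrium for small $\epsilon$. Apply this construction for $l=d-1,\dots,1$. We obtain a directional game with $d+1$ SPs that has no equilibrium on the uniform measure of the sphere.

\noindent\textbf{Step 4: Returning to Euclidean distance.}
Let $(z_i,c_i)$ be that game, or the duopoly of Step~1 if $d=2$. In the normalized model of Section~\ref{sec:analysis}, take locations $\epsilon z_i$ and costs $\epsilon c_i$. Take $b=\infty$ for a covered market. For the outside option, take any finite $b$ with $\mu(|x|<b)>0$.

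Write the fees as $\epsilon p_i$. In the rescaled fees, (a) and (b) hold with $M$ independent of $\epsilon$. For $x\ne0$,
\[
\epsilon p_i+|x-\epsilon z_i|=|x|+\epsilon\Big(p_i-z_i\cdot\frac{x}{|x|}\Big)+o(\epsilon).
\]
By rotation invariance, $x/|x|$ is uniform on the sphere and independent of $|x|$. The subscriptions therefore converge, in the sense of Lemma~\ref{lem:limit}, to $\mu(|x|<b)$ times those of the directional game.

For small $\epsilon$, every equilibrium has positive total subscription. Otherwise SP$_1$ would profit by charging $\epsilon(c_1+M)$. Lemma~\ref{lem:limit} now shows that no equilibrium exists for any sufficiently small $\epsilon$. \qed

\begin{thebibliography}{99}

\bibitem{CLS} X. Chen, M. H. Lotfi, and S. Sarkar, ``The interplay of competition and cooperation among service providers (Part I),'' arXiv:1905.13423, 2019.

\bibitem{Hotelling} H. Hotelling, ``Stability in competition,'' \emph{Economic Journal}, vol.~39, pp.~41--57, 1929.

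\bibitem{AGT} C. d'Aspremont, J. J. Gabszewicz, and J.-F. Thisse, ``On Hotelling's `Stability in competition','' \emph{Econometrica}, vol.~47, pp.~1145--1150, 1979.

\bibitem{DHS} L. Duan, J. Huang, and B. Shou, ``Competition with dynamic spectrum leasing,'' in \emph{Proc. IEEE DySPAN}, 2010, arXiv:1003.5517.

\bibitem{DM} P. Dasgupta and E. Maskin, ``The existence of equilibrium in discontinuous economic games, II: Applications,'' \emph{Review of Economic Studies}, vol.~53, pp.~27--41, 1986.

\bibitem{OP} M. J. Osborne and C. Pitchik, ``Equilibrium in Hotelling's model of spatial competition,'' \emph{Econometrica}, vol.~55, pp.~911--922, 1987.

\bibitem{dP} A. de Palma, V. Ginsburgh, Y. Y. Papageorgiou, and J.-F. Thisse, ``The principle of minimum differentiation holds under sufficient heterogeneity,'' \emph{Econometrica}, vol.~53, pp.~767--781, 1985.

\bibitem{CR} Y. Chen and M. H. Riordan, ``Price and variety in the spokes model,'' \emph{Economic Journal}, vol.~117, pp.~897--921, 2007.

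\bibitem{Eco} N. Economides, ``Nash equilibrium in duopoly with products defined by two characteristics,'' \emph{RAND Journal of Economics}, vol.~17, pp.~431--439, 1986.

\bibitem{CN} A. Caplin and B. Nalebuff, ``Aggregation and imperfect competition: On the existence of equilibrium,'' \emph{Econometrica}, vol.~59, pp.~25--59, 1991.

\bibitem{Bus} H. Busemann, ``A theorem on convex bodies of the Brunn--Minkowski type,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~35, pp.~27--31, 1949.

\bibitem{Ball} K. Ball, ``Logarithmically concave functions and sections of convex sets in $\R^n$,'' \emph{Studia Mathematica}, vol.~88, pp.~69--84, 1988.

\bibitem{Harris} C. Harris, ``Existence and characterization of perfect equilibrium in games of perfect information,'' \emph{Econometrica}, vol.~53, pp.~613--628, 1985.

\bibitem{AR} S. P. Anderson and R. Renault, ``Efficiency and surplus bounds in Cournot competition,'' \emph{Journal of Economic Theory}, vol.~113, pp.~253--264, 2003.

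\bibitem{DV} A. K. Dewdney and J. K. Vranch, ``A convex partition of $R^3$ with applications to Crum's problem and Knuth's post-office problem,'' \emph{Utilitas Mathematica}, vol.~12, pp.~193--199, 1977.

\bibitem{Debreu} G. Debreu, ``A social equilibrium existence theorem,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~38, pp.~886--893, 1952.

\bibitem{Gardner} R. J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~39, pp.~355--405, 2002.

\end{thebibliography}

\end{document}
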